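# Diamond-Norm Tomography of Noisy Quantum Circuits with Arbitrary Gates on Random All-to-All Layouts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noisy circuits with random gates can be learned well enough to predict individual expectation values. We show that random wiring, with no randomness in the gates, permits complete tomography. We consider $n$-qubit circuits whose layers are independent random perfect matchings, known to the learner. Each gate is an arbitrary two-qubit unitary followed by depolarizing noise of a fixed, known rate $\gamma>0$. Each noisy gate may also have an unknown, possibly non-unital error, bounded by a small constant that depends on $\gamma$. For all but an $O(1/n)$ fraction of layouts, for every choice of gates, and at any depth, we learn the whole channel to diamond-norm error $\epsilon$ in time $\mathrm{poly}(n/\epsilon)$. The experiments use product inputs and single-qubit measurements, and the output is an efficiently implementable channel. Beyond a constant depth and for product inputs, the method also learns the output state in trace norm from copies, and it gives a polynomial-time classical sampler when the gates are known. The proof starts from the fact that a tree of two-qubit gates cannot reduce depolarizing noise. The degrees of the polynomials depend strongly on $\gamma$.

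## I. Introduction

Quantum state tomography (QST) and quantum process tomography (QPT) ask for a model that can replace a device in any later experiment. The corresponding error measures are the trace norm and the diamond norm. Both tasks have exponential cost in general, so one would like to know when noise makes them tractable.

Li et al. [1] studied this question for circuits with random two-qubit gates on any architecture. Building on low-degree prediction [2] and Pauli paths [3], they learn a predictor for one observable. Their running time is polynomial at constant noise and logarithmic depth, and $n^{O(\log(1/\epsilon))}$ in general. The predictor is accurate on each fixed input with high probability over the gates, which does not cover inputs chosen with knowledge of the circuit. Their state guarantee uses the Schatten-2 norm, in which every state is exponentially small after one layer of depolarizing noise. They observe good trace-norm accuracy numerically, and they leave gate-dependent noise open.

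Guarantees in stronger norms are known in other settings. Noiseless circuits can be learned at constant depth [4], and at certain logarithmic depths when the gates are random [5–7]. Mixed states and channels on lattices can be learned under local reversibility or decay of conditional mutual information [8, 9]. On lattices, entropy also accumulates faster than gates can export it, so noisy circuits can be sampled classically beyond constant depth [10, 11]. That mechanism fails for all-to-all connectivity, where suitably wired noisy circuits compute fault-tolerantly up to logarithmic depth [12]. This leads to the question:

*Can the entire channel of a noisy all-to-all circuit be learned in polynomial time, whatever its gates and its depth?*

We show that it can, for almost every wiring, when the wiring is known and the noise is close to depolarizing. The gates may be chosen by an adversary who has seen the wiring. The argument has three parts.

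1. A spin-flip identity shows that trees of two-qubit gates cannot concentrate a signal. Since random layouts have few short cycles, the channel beyond a constant depth is exponentially close to a sum of products of small operators on disjoint sets of qubits.
2. Such a channel is the fixed point of a random process that overwrites small sets of qubits. The fixed-point equation is linear in the parameters of the process, so a semidefinite program solves it from local data. Analytic continuation turns the local fit into a diamond-norm bound.
3. Below the constant depth, the gates can be removed one at a time.

Our hypotheses differ from those of Ref. [1], which allows any layout and any single-qubit noise. We restrict both, and obtain worst-case gates, gate-dependent errors, and a guarantee for all inputs and all measurements at once.

## II. Preliminaries and notation

We write $\|\cdot\|$ for the operator norm and $|Q|$ for the weight of a Pauli string. The Pauli coefficients of an $N$-qubit operator are $X[Q]=2^{-N}\mathrm{Tr}(QX)$. The transfer matrix of a $k$-qubit map has entries $\Phi_{QP}=2^{-k}\mathrm{Tr}[Q\Phi(P)]$, each bounded by $\|\Phi\|_\diamond$. For a unital channel this matrix has norm at most one.

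**Definition 1 (Depolarizing maps).** On one qubit, let $\mathcal D(X)=\mathrm{Tr}(X)I/2$ and $\mathcal N_z=z\,\mathrm{id}+(1-z)\mathcal D$ for $z\in\mathbb C$. The map $\mathcal D_Y$ applies $\mathcal D$ to every qubit of $Y$.

**Definition 2 (Choi operator).** For a map with $k$ output qubits, let $J(\Phi)=2^k\sum_{i,j}|i\rangle\langle j|\otimes\Phi(|i\rangle\langle j|)$. It acts on the set $\Omega$ of input and output qubits, which we call *terminals*. We put $N=|\Omega|$ and $\|J(\Phi)\|_\diamond=\|\Phi\|_\diamond$. A state is a channel with no inputs, so that $J=2^n\rho$ and the diamond norm is the trace norm.

An operator $J$ describes a channel exactly when $J\ge0$ and $\mathcal D_{\rm out}J=I$. Complete depolarization has $J=I$. For any channel $J$ and any Hermitian $E$,
$$-cJ\le E\le cJ\quad\Longrightarrow\quad\|E\|_\diamond\le c. \tag{1}$$
Indeed, on any input state with a reference system, the output of $E$ lies between $\pm c$ times a state.

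One *experiment* prepares a random product $\psi$ of single-qubit stabilizer states, runs the circuit, and measures every qubit in a random Pauli basis. If $\phi$ is the observed product state, then $3^{|P|+|Q|}\langle\psi|P^T|\psi\rangle\langle\phi|Q|\phi\rangle$ is an unbiased estimate of $J[P\otimes Q]$ [2, 13]. For states, omit $\psi$ and $P$. By Hoeffding's inequality, $O(9^L\xi^{-2}\log(2M/\beta))$ experiments give any $M$ coefficients of weight at most $L$ to error $\xi$, except with probability $\beta$.

## III. Noisy Quantum Circuit Setup

Fix $\gamma\in(0,1)$ and put $r=1-\gamma$. A *layout* of depth $d$ is a sequence of $d$ perfect matchings on $n$ qubits, with $n$ even. The circuit $\mathcal C$ applies to each matched pair $g$ a channel
$$\mathcal G_g=\mathcal N_r^{\otimes2}\circ\mathcal U_g+\Delta_g,\qquad\|\Delta_g\|_\diamond\le\nu. \tag{2}$$
Here $\mathcal U_g$ is any unital two-qubit channel. Only in Section V B do we need it to be unitary. The learner knows $\gamma$ and the layout, but neither $\mathcal U_g$ nor $\Delta_g$.

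Such channels need not be close to complete depolarization. With identity gates, the inputs $|0^n\rangle$ and $|1^n\rangle$ remain distinguishable up to depth $\Theta(\log n)$. With a little amplitude damping added, the output stays far from maximally mixed at every depth.

The *circuit graph* has the gates and terminals as vertices and the wires as edges. A wire at *time* $t$ joins layers $t$ and $t+1$. The cycle rank of a connected multigraph is its number of edges minus its number of vertices plus one.

**Definition 3 (Sparse layout).** A layout is *sparse* if every connected subgraph on $m<n/4$ gates, all in the last $n$ layers, has cycle rank less than $3+5m/\ln(n/(4m))$.

**Lemma 1 (Random layouts are sparse).** Independent uniformly random perfect matchings form a sparse layout with probability $1-O(1/n)$, uniformly in $d$.

Sparsity is the only property of the layout that we use. From the gates we need the following fact. Both lemmas are proved in Appendix A.

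**Lemma 2 (Two-qubit gates do not reduce noise).** Let $\Phi$ be a unital completely positive map from one-qubit to two-qubit operators that sends traceless operators to traceless operators.

(i) For each $s\in[0,1]$ there is a unital completely positive $\Psi$ with $\mathcal N_s^{\otimes2}\circ\Phi=\Psi\circ\mathcal N_s$.

(ii) Let $X$ be Hermitian and traceless, and let $A_1\otimes I+I\otimes A_2$ be the weight-one part of $\Phi(X)$. Then $\|A_1\|+\|A_2\|\le\|X\|$.

Below, $a,c,d_0,\nu_0,n_0$ are positive constants that depend only on $\gamma$. The degrees of all polynomials also depend only on $\gamma$, and $\epsilon,\beta\in(0,1/2)$.

## IV. Noisy Quantum State Tomography

We begin with states, but formulate each step so that it also applies to processes. For a set $Y$ of terminals, let $\ell(Y)$ be the least number of vertices in a connected subgraph of the circuit graph containing $Y$. Put $\ell(Q)=\ell(\operatorname{supp}Q)$. The function $\ell$ is monotone, satisfies $\ell(Y)\ge|Y|$, and is subadditive on intersecting sets. Since the graph has degree at most four, there are $N2^{O(L)}$ sets or Pauli strings with $\ell\le L$, and they can be listed efficiently.

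**Definition 4 (Dilute gas).** Let $0<a\le1$. An operator $J$ on $\Omega$ is an *$a$-dilute gas* if
$$J=\sum_{\{Y_1,\dots,Y_k\}}K_{Y_1}\cdots K_{Y_k},\qquad\sum_{Y\ni x}\|K_Y\|e^{a\ell(Y)}\le\frac a{40}\quad\text{for all }x\in\Omega. \tag{3}$$
The first sum runs over collections of disjoint nonempty sets, including the empty collection. Each $K_Y$ is Hermitian, acts on $Y$, and satisfies $\mathcal D_{\rm out}K_Y=0$.

**Lemma 3 (Representation of noisy states and processes).** Let the layout be sparse, and let $d\ge d_0$, $\nu\le\nu_0$ and $n\ge n_0$. Then $J(\mathcal C)$ is within $e^{-cn}$ of an $a$-dilute gas in diamond norm. The same holds for the state $\mathcal C(\rho_{\rm in})$, for every product state $\rho_{\rm in}$.

The proof is in Appendix B. The operators $K_Y$ are not unique and enter Eq. (3) nonlinearly, so we learn a different description.

Put $b=a/10$. Call a family of rates $\lambda_Y\ge0$ and Hermitian operators $W_Y$ on $Y$ *admissible* if
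$$\mathcal D_{\rm out}W_Y=0,\qquad\|W_Y\|\le\lambda_Y,\qquad\lambda_{\{x\}}\ge1,\qquad\sum_Y\lambda_Ye^{3b\ell(Y)}\le2N. \tag{4}$$
Then $\Theta_Y=I+W_Y/\lambda_Y$ is a channel from the inputs in $Y$ to the outputs in $Y$. The *replacement process* applies $X\mapsto\Theta_Y\,\mathcal D_YX$ at rate $\lambda_Y$. Started at $I$, it is at all times a tensor product of marginals of the $\Theta_Y$. It is a version, for channels, of the dead-leaves model [14]. Its generator applied to $J$ gives the *residual*
$$E=\sum_Y\big[(\lambda_YI+W_Y)\,\mathcal D_YJ-\lambda_YJ\big]. \tag{5}$$
The residual is linear in the unknowns, as when a Lindbladian is inferred from its steady state [15].

**Lemma 4 (Existence).** Every $a$-dilute gas is a channel, and it has an admissible family with $E=0$.

**Lemma 5 (From local to global).** There is $\theta>0$, depending only on $a$, with the following property. If $J$ is an $a$-dilute gas and an admissible family has $|E[Q]|\le\xi$ whenever $\ell(Q)\le L$, then
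$$\|E\|_\diamond\le6N\big(2^{O(L)}\xi+e^{-bL}\big)^\theta.$$

> **Algorithm 1: Learning a dilute gas**
>
> **Input:** the layout, experimental data, and $\epsilon$. The parameters $L,L',\tau=O(\log(n/\epsilon))$ and $\xi=(\epsilon/n)^{O(1)}$ are set in Appendix C.
>
> 1. Estimate $J[Q]$ to error $\xi$ for all $Q$ with $\ell(Q)\le L$.
> 2. Among admissible families supported on $\ell(Y)\le L'$, minimize $\max_{\ell(Q)\le L}|E[Q]|$, computed from the estimates. This is a semidefinite program.
>
> **Output:** the random channel obtained by running the replacement process from $I$ for time $\tau$.

**Theorem 1 (Noisy state learning).** Let $\mathcal C$ satisfy Eq. (2) on a known sparse layout, with $d\ge d_0$ and $\nu\le\nu_0$. Let $\rho=\mathcal C(\rho_{\rm in})$ for a product state $\rho_{\rm in}$. From single-qubit Pauli measurements on copies of $\rho$, one can find a randomized quantum circuit of size $\mathrm{poly}(n/\epsilon)$ preparing a state $\hat\rho$ such that $\|\hat\rho-\rho\|_1\le\epsilon$ with probability at least $1-\beta$. The number of copies and the classical running time are $\mathrm{poly}(n/\epsilon)\log(1/\beta)$.

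Lemmas 4 and 5 and Theorem 1 are proved in Appendix C.

## V. Noisy Quantum Process Tomography

### A. Processes beyond a constant depth

Algorithm 1 applies unchanged when $\Omega$ includes the inputs.

**Theorem 2 (Process learning beyond constant depth).** Let $\mathcal C$ satisfy Eq. (2) on a known sparse layout, with $d\ge d_0$ and $\nu\le\nu_0$. With $\mathrm{poly}(n/\epsilon)\log(1/\beta)$ experiments and classical time, one can find a randomized quantum circuit of size $\mathrm{poly}(n/\epsilon)$ whose channel satisfies $\|\hat{\mathcal C}-\mathcal C\|_\diamond\le\epsilon$ with probability at least $1-\beta$.

If the layout is sparse but unknown, Theorems 1 and 2 hold with $\exp O(\log^2n\,\log(n/\epsilon))$ in place of $\mathrm{poly}(n/\epsilon)$. This is also shown in Appendix C.

### B. Processes of arbitrary depth

For $d<d_0$ we use local inversion [4–6]. The noise has no physical inverse, so we invert it in post-processing. The gates need not be generic, because almost every gate receives its two inputs from disjoint parts of the circuit.

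**Lemma 6 (Shallow processes).** Let the layout be known and sparse, let $d<d_0$ and $\nu\le\nu_0$, and let every $\mathcal U_g$ be unitary. Then the conclusion of Theorem 2 holds.

The proof is in Appendix D. Lemma 1, Theorem 2 and Lemma 6 together give the main result.

**Theorem 3 (Process learning at every depth).** For every $\gamma\in(0,1)$ there is $\nu_0>0$ such that the following holds for every even $n$, every depth $d$, and all but an $O(1/n)$ fraction of layouts. Let $\mathcal C$ be any circuit of the form (2) on the layout, with unitary $\mathcal U_g$ and $\nu\le\nu_0$. Given the layout, one can find a randomized quantum circuit $\hat{\mathcal C}$ of size $\mathrm{poly}(n/\epsilon)$ such that
$$\|\hat{\mathcal C}-\mathcal C\|_\diamond\le\epsilon$$
with probability at least $1-\beta$. The number of experiments and the classical running time are $\mathrm{poly}(n/\epsilon)\log(1/\beta)$, independently of $d$.

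**Table I.** Comparison with the closest learning results.

| Work | Gates and layout | Depth | Noise | Guarantee |
|---|---|---|---|---|
| Huang et al. [4] | any gates, any layout | constant | none | diamond norm |
| Kordonowy and Watkins [6] | discretized Haar gates, known random layout | below about $\log_2n+\log_2\ln n$ | none | exact circuit |
| Hu et al. [8] | locally reversible channels on a lattice | shallow | allowed | state in trace norm |
| Li et al. [1] | random gates, any layout | any | i.i.d. single-qubit | one observable, fixed input |
| Theorem 3 | any gates, known random layout | any | near depolarizing, gate-dependent | diamond norm |

## VI. Application: Classical Simulation

Li et al. regard learning as dual to classical simulation. Here the learner itself gives a simulator, because its data can be computed from the gates (Appendix E).

**Corollary 1.** Let $\mathcal C$ satisfy Eq. (2) on a sparse layout, with $d\ge d_0$ and $\nu\le\nu_0$. Given the circuit, a product input and single-qubit measurements, a classical algorithm samples the outcomes to total variation error $\epsilon$ in time $\mathrm{poly}(n,d,1/\epsilon)$.

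The sampler of Ref. [11] allows arbitrary unital gates and has a much smaller depth threshold, but it needs a lattice. On random matchings at weak noise, Ref. [16] needs random gates, at least logarithmic depth, and non-unital bias $O(\sqrt{\log n/n})$, although it needs no depolarizing component. Corollary 1 allows arbitrary gates, a constant depth threshold and a small constant bias.

## VII. Discussion

Under nearly depolarizing noise, almost every all-to-all wiring makes full process tomography efficient for all choices of gates. Large light cones are therefore not in themselves an obstacle to learning. The fault-tolerant circuits of Ref. [12] avoid our representation through their specially designed wiring.

The result is asymptotic. Our bounds on $d_0$, on $1/\nu_0$ and on the polynomial degrees grow very rapidly as $\gamma\to0$. We have not treated strongly non-unital noise such as pure amplitude damping, or learning from copies alone below depth $d_0$. For unknown layouts we obtain only quasi-polynomial time, and only for $d\ge d_0$. It also remains open whether random gates give a diamond-norm guarantee on every layout.

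## References

[1] C. Li, S. Zhuang, Y. Zhang, J. B. Wang, X. Yuan, Y. Wu, C. Wang, *Efficient noisy quantum state and process tomography*, arXiv:2603.01521.

[2] H.-Y. Huang, S. Chen, J. Preskill, *Learning to predict arbitrary quantum processes*, PRX Quantum 4, 040337 (2023).

[3] D. Aharonov, X. Gao, Z. Landau, Y. Liu, U. Vazirani, *A polynomial-time classical algorithm for noisy random circuit sampling*, STOC 2023.

[4] H.-Y. Huang et al., *Learning shallow quantum circuits*, STOC 2024.

[5] B. Fefferman, S. Ghosh, W. Zhan, *Anti-concentration for the unitary Haar measure and applications to random quantum circuits*, arXiv:2407.19561.

[6] S. Kordonowy, J. Watkins, *Proper learning of shallow all-to-all quantum circuits*, arXiv:2608.20162.

[7] S. Arunachalam, Q. Huang, M. Sinha, *Learning random quantum circuits and the emergence of pseudorandomness*, arXiv:2609.39821.

[8] F. Hu et al., *Learning and generating mixed states prepared by shallow channel circuits*, arXiv:2604.01197.

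[9] Z. Liu, D. S. Wild, *Efficiently learning global quantum channels with local tomography*, arXiv:2603.07037.

[10] J. Nelson, J. Rajakumar, M. J. Gullans, *Limitations of noisy geometrically local quantum circuits*, arXiv:2510.06346.

[11] J. Nelson, J. Rajakumar, C. Yin, Y. F. Zhang, M. J. Gullans, *A polynomial-time classical sampler for noisy quantum circuits from statistical mechanics*, arXiv:2610.00548.

[12] D. Aharonov, M. Ben-Or, R. Impagliazzo, N. Nisan, *Limitations of noisy reversible computation*, arXiv:quant-ph/9611028.

[13] H.-Y. Huang, R. Kueng, J. Preskill, *Predicting many properties of a quantum system from very few measurements*, Nat. Phys. 16, 1050 (2020).

[14] W. S. Kendall, E. Thönnes, *Perfect simulation in stochastic geometry*, Pattern Recognition 32, 1569 (1999). The dead-leaves model is due to G. Matheron.

[15] E. Bairey, C. Guo, D. Poletti, N. H. Lindner, I. Arad, *Learning the dynamics of open quantum systems from their steady states*, New J. Phys. 22, 032001 (2020).

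[16] B. Go, H. Jeong, C. Oh, Y. Lim, *On the complexity of random circuit sampling under general single-qubit noise*, arXiv:2612.34989.

[17] W. K. Wootters, *Entanglement of formation of an arbitrary state of two qubits*, Phys. Rev. Lett. 80, 2245 (1998).

[18] S. Bravyi, *Requirements for compatibility between local and multipartite quantum states*, Quantum Inf. Comput. 4, 12 (2004).

[19] R. Fernández, A. Procacci, *Cluster expansion for abstract polymer models. New bounds from an old approach*, Commun. Math. Phys. 274, 123 (2007).

[20] F. Dupuis, O. Fawzi, S. Wehner, *Entanglement sampling and applications*, IEEE Trans. Inf. Theory 61, 1093 (2015).

[21] T. Ransford, *Potential Theory in the Complex Plane* (Cambridge, 1995), Section 4.3.

[22] A. Barvinok, *Combinatorics and Complexity of Partition Functions* (Springer, 2016).

## Appendix A: Structure of the Layouts and Gates

**Proof of Lemma 1.** Generate each layer by assigning the qubits uniformly to $n$ ports, two per gate. The wirings between consecutive layers are then independent uniform bijections.

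A connected subgraph with $m$ gates and cycle rank $j$ can be explored from one of at most $n^2$ roots. Each of its $4m$ half-edges receives one of three instructions: skip, follow to a new gate, or follow to a gate already seen. The last instruction occurs $j$ times. Given the past, it succeeds with probability at most $2m/(n-2m)\le4m/n$. The probability of a violation is therefore at most
$$n^2\sum_{m<n/4}81^m\Big(\frac{4m}n\Big)^{3+5m/\ln(n/(4m))}\le\frac{64}n\sum_{m\ge1}m^3(81e^{-5})^m=O(1/n).\qquad\square$$

**Proof of Lemma 2.** The spin flip $\mathcal S(X)=\sigma_yX^T\sigma_y$ [17] fixes $I$ and negates traceless operators. The map $\tilde\Phi=\mathcal S^{\otimes2}\circ\Phi\circ\mathcal S$ is unital. It is completely positive, because transposing both input and output only conjugates the Kraus operators.

For traceless $X$, the operators $\tilde\Phi(X)$ and $\Phi(X)$ have equal weight-one parts and opposite weight-two parts. Thus $\Psi=\frac{1+s}2\Phi+\frac{1-s}2\tilde\Phi$ keeps the weight-one part and multiplies the weight-two part by $s$. This gives (i).

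At $s=0$ we have $\Psi(X)=A_1\otimes I+I\otimes A_2$, which has norm $\|A_1\|+\|A_2\|$. Unital completely positive maps contract the operator norm, so (ii) follows. $\square$

Part (ii) is closely related to Bravyi's two-qubit marginal inequalities [18]. We apply the lemma to $X\mapsto\mathcal U_g(X\otimes I)$ and $X\mapsto\mathcal U_g^\dagger(X\otimes I)$, on either wire, with two consequences.

*Trees.* Evolve a single-qubit Pauli operator forward or backward through $T$ layers of gates $\mathcal N_r^{\otimes2}\mathcal U_g$, and suppose its light cone is a tree. Part (i) moves the noise to the root, layer by layer. The evolution is thus $\mathcal N_{r^T}$ followed by a unital completely positive map, so
$$\|\text{evolved operator}\|\le r^T. \tag{A1}$$

*Paths.* For a directed path $\pi$ of $|\pi|$ wires, let $M_\pi$ be the product of the $3\times3$ weight-one blocks of the transfer matrices of the $\mathcal U_g$ joining them. Let $\mu(\pi)$ be the sum of the absolute values of its entries. By (ii), $\sum_\pi|M_\pi v|\le|v|$, where the sum runs over paths of a given length with a given first wire. The transposed statement holds for a given last wire. In both cases, summing over the three basis vectors gives
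$$\sum_{\pi:\,|\pi|=k}\mu(\pi)\le3\sqrt3. \tag{A2}$$

## Appendix B: Representation of Noisy States and Processes

Here we prove Lemma 3. As in Ref. [11], we group Pauli paths into connected objects called polymers. The estimates used there for lattices are replaced by Eqs. (A1) and (A2) and a global entropy bound.

### 1. Constants and a tree bound

Choose the following constants in order:

- $\kappa=\gamma/700$, and an integer $T\ge1$ with $f:=2r^T\le r\kappa^2$;
- $D=2^{T+2}$ and $a=\gamma/(16D)$;
- $\delta\in(0,1/(16D))$ with $10D\ln(1/f)\le(\gamma/8)\ln(1/(16D\delta))$;
- $\eta_1=a\delta/40$.

The integers $H$ and $T'$ are chosen below, and $d_0=T'+H+2T$. The constant $\nu_0$ is chosen last, and $n$ is large.

We use a standard tree bound [19]. Suppose objects $p$ have vertex sets $h(p)$ and weights $u(p)\ge0$, with $\sum_{p:\,v\in h(p)}u(p)e^{\eta_1|h(p)|}\le\eta_1$ for every vertex $v$. Let $\mathsf t(p_1,\dots,p_k)$ count the spanning trees of their intersection graph. Then
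$$\sum_{k\ge1}\frac1{(k-1)!}\sum_{p_1,\dots,p_k:\ v\in h(p_1)}\mathsf t(p_1,\dots,p_k)\prod_iu(p_i)\le\eta_1. \tag{B1}$$
Indeed, let $S_j(p)$ be the contribution of trees with root $p$ and height at most $j$. Then $S_{j+1}(p)=u(p)\exp\sum_{p'}S_j(p')$, where $p'$ runs over the objects meeting $p$. By induction, $S_j(p)\le u(p)e^{\eta_1|h(p)|}$.

### 2. The expansion

Fix a *cut* $t$ with $T\le t\le d-T-H$. Consider the subcircuit of layers $t-T+1,\dots,d$, with its own input terminals. Its first $T$ layers form the *entry block*, its last $T$ layers the *exit block*, and the rest the *middle*.

Insert $\mathrm{id}=\mathcal D+(\mathrm{id}-\mathcal D)$ on every wire at times $t,\dots,d-T$. Split every gate after layer $t$ as in Eq. (2). A *configuration* $\omega$ lists the *active* wires, which receive $\mathrm{id}-\mathcal D$, and the *marked* gates, which receive $\Delta_g$. Let $|\omega|$ be the number of these elements. The corresponding term has Choi operator
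$$w_\omega=\sum_{P,Q}\mathcal M_{QP}\,(\Lambda_{\rm in}^\dagger P)^T\otimes\Lambda_{\rm out}Q, \tag{B2}$$
where $\Lambda_{\rm in}$, $\mathcal M$ and $\Lambda_{\rm out}$ are its three parts. The strings $P$ and $Q$ are supported exactly on the active wires at times $t$ and $d-T$. We call these wires *entry ends* and *exit ends*.

The *cone* of an entry end consists of the gate it leaves, all ancestors of that gate including input terminals, and all edges entering these gates. An exit end or a marked exit gate has a forward cone, defined in the same way. The *hull* $h(\omega)$ contains the endpoints of active wires, the marked gates, and the vertices of all cones.

The hull of one element has at most $D$ vertices, and each vertex lies in the hulls of at most $D$ possible elements. Since the degree is at most four, also $|\omega|\le3|h(\omega)|$.

The adjoint gates in $\Lambda_{\rm in}^\dagger$ and the unmarked gates in $\Lambda_{\rm out}$ are unital. Hence the Hermitian operator $w_\omega$ acts only on terminals in $h(\omega)$. It factorizes over parts of $\omega$ with disjoint hulls, and $w_\emptyset=I$.

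The range of each $\Delta_g$ is traceless, and unmarked gates are unital and trace preserving. So $w_\omega=0$ unless $\omega$ is *legal*, meaning that:

- every middle gate that is marked or has an active input has an active output;
- every unmarked middle gate with an active output has an active input.

We consider only legal configurations from now on. A nonempty one contains an exit end or a marked exit gate. Hence its hull contains an output terminal, and $\mathcal D_{\rm out}w_\omega=0$. A *polymer* is a nonempty configuration that cannot be split into parts with disjoint hulls.

### 3. Small polymers

**Lemma 7.** If $H$ is large enough and $\nu_0$ is small enough, then for every cut and every vertex $v$,
$$\sum_{\text{polymers }\omega:\ |\omega|\le4\delta n,\ v\in h(\omega)}\|w_\omega\|e^{2a|h(\omega)|}\le\eta_1.$$

*Proof.* Call a middle gate a *junction* if it is marked or has at least three active wires. Cutting at junctions divides the active wires into directed paths, called *segments*. Call an end *good* if its cone is a tree that meets no other cone of $\omega$, and *bad* otherwise. Let $n_w,n_m,n_e,n_b,n_s$ count the active wires, marks, ends, bad ends and segments.

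*Step 1: one polymer.* A good end gives a separate tensor factor in Eq. (B2). By Eq. (A1), its norm is at most $r^T+2^T\nu\le f$, where the second term accounts for the $\Delta_g$ in the entry block. The remaining gates in the two blocks do not increase the operator norm, except that a marked exit gate contributes a factor of at most $256\nu$.

In the middle, bound the transfer-matrix entries of $\mathcal U_g$ at an unmarked junction by $1$, and those of $\Delta_g$ by $\nu$. Each active output of an unmarked middle gate carries a factor $r$. Summing over Pauli labels gives
$$\|w_\omega\|\le r^{\,n_w-n_e-2n_m}(256\nu)^{n_m}f^{\,n_e-n_b}\prod_{\text{segments}}\mu(\pi). \tag{B3}$$

*Step 2: counting cycles.* Divide $\omega$ into $q$ *pieces*, the classes of elements connected through middle gates. A marked exit gate is a piece by itself. View each piece as a graph in which every end has its own leaf, and let $j_i$ be its cycle rank.

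Suppose the components of the union of the cones contain $k_l$ cones and have cycle ranks $c_l$. Gluing the pieces to their cones gives a connected subgraph of the circuit graph, of cycle rank $j$. Each cone accounts for one vertex identification, so
$$1-j=\sum_i(1-j_i)+\sum_l(1-c_l)-\sum_lk_l.$$
A component containing the cone of a bad end has $c_l+k_l-1\ge k_l/2$. Therefore
$$\sum_ij_i+n_b/2\le j+q-1. \tag{B4}$$

Consider a piece with $y$ ends and marks in total, $y'$ unmarked junctions, and $s\ge1$ segments. Then $s=y+y'+j_i-1$ and $2s\ge y+3y'$, so $s\le2y+3j_i$. Summing over pieces,
$$n_s\le2n_e+2n_m+3\sum_ij_i. \tag{B5}$$

The glued graph has at most $D|\omega|<n/4$ gates and reaches the last layer, so it lies in the last $n$ layers. Sparsity and the choice of $\delta$ give $f^{-2j}\le f^{-6}e^{\gamma|\omega|/8}$. We also have $f/r\le\kappa^2$ and $\kappa^{-3}\le f^{-2}$. Equations (B4) and (B5) now give
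$$(f/r)^{n_e}f^{-n_b}\le\kappa^{n_s-2n_m}f^{-2(j+q-1)}\le\kappa^{n_s-2n_m}f^{-6q}e^{\gamma|\omega|/8}.$$
Since $2a|h(\omega)|\le\gamma|\omega|/8$, it follows that $\|w_\omega\|e^{2a|h(\omega)|}\le\prod_{\text{pieces}}u(p)$, where
$$u(p)=f^{-6}e^{\gamma|p|/4-\gamma n_w(p)}(c_1\nu)^{n_m(p)}\prod_{\pi\subseteq p}\kappa\mu(\pi),\qquad c_1=\frac{256}{(r\kappa)^2}.$$

*Step 3: summing over pieces.* A piece without marks crosses the whole middle, so it has at least $H$ wires. Put $\zeta=\max(e^{-\gamma H/4},2c_1\nu)\le1$. Then
$$u(p)e^{a|h(p)|}\le f^{-6}\zeta\prod_{\pi\subseteq p}\kappa\mu(\pi)e^{-\gamma|\pi|/4}.$$

We claim that the last product sums to at most $2/\kappa$ over the pieces containing a given wire. Split the segment through that wire into the part ending there and the part starting there. This costs a factor of at most $2/\kappa$, since $\mu$ is submultiplicative.

Now trace the segments one at a time in a fixed exploration order, starting with these two. Whenever a segment stops at a new junction, record whether the junction is marked and which of its other three wires are active. These choices determine the piece. By Eq. (A2), the total weight of the choices at any one step is at most
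$$16\kappa\sum_{k\ge1}3\sqrt3\,e^{-\gamma k/4}\le192\sqrt3\,\kappa/\gamma<1/2.$$
Summing over the number of steps proves the claim.

A piece whose hull contains $v$ contains one of at most $D$ elements. A marked middle gate comes with one of its two output wires, and a marked exit gate is a whole piece. Hence
$$\sum_{p:\,v\in h(p)}u(p)e^{a|h(p)|}\le4Df^{-6}\zeta/\kappa.$$
Choose $H$ and $\nu_0$ so that this is at most $\eta_1$. A polymer is a family of pieces with connected intersection graph, so Eq. (B1) completes the proof. $\square$

Consider the configurations of size greater than $\delta n$ whose polymers all have size at most $4\delta n$. Every polymer reaches one of the $n$ outputs, and $|h(\omega)|\ge|\omega|/3$. Lemma 7 therefore bounds the total norm of these configurations:
$$\sum\|w_\omega\|\le e^{-2a\delta n/3}e^{\eta_1n}\le e^{-a\delta n/2}. \tag{B6}$$

### 4. Removing large configurations

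Sparsity does not control larger polymers, so we remove them in two stages. Let $\mathcal A_t$ be the sum of the terms with $|\omega|\le\delta n$ at cut $t$, composed with the first $t-T$ layers of the circuit.

*The latest cut.* Let $t_0=d-T-H$. We use the splitting by Pauli weight from entanglement sampling [20]. Fix an input state with a reference system whose marginal is $\sigma$, and restrict the reference to the support of $\sigma$. For $X=2^{-n}\sum_PP\otimes X_P$, define
$$\|X\|_\sigma^2=\sum_P\|\sigma^{-1/4}X_P\sigma^{-1/4}\|_2^2.$$
Hölder's inequality gives $\|X\|_1\le\|X\|_\sigma$. A map on the $n$ qubits multiplies this norm by at most the norm of its transfer matrix. If $X$ is a state with marginal $\sigma$, then $-\sigma\le X_P\le\sigma$, so every summand is at most one.

Choose $\alpha\in(0,1/2)$ with $\alpha\ln(3e/\alpha)\le\gamma\delta$. At most $e^{\gamma\delta n}$ Pauli strings have weight at most $\alpha n$. Put $\nu'=16\nu/r^3$. Each layer is a map whose transfer matrix has norm at most $e^{\nu'n/2}$, followed by $\mathcal N_r^{\otimes n}$. If $\nu'\le\gamma\alpha$, the state $\rho_k$ after $k$ layers therefore satisfies
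$$\|\rho_{k+1}\|_\sigma^2\le e^{\gamma\delta n}+e^{-\gamma\alpha n}\|\rho_k\|_\sigma^2,\qquad\|\rho_0\|_\sigma^2\le4^n.$$
Set $T'=\lceil2/(\gamma\alpha)\rceil$. Since $t_0-1\ge T'$, we obtain $\|\rho_{t_0-1}\|_\sigma^2\le3e^{\gamma\delta n}$.

Multiply each term at cut $t_0$ by $z^{|\omega|}$ and sum. This inserts $\mathcal N_z$ on the expanded wires and replaces the expanded $\Delta_g$ by $z\Delta_g$. For $|z|=1/r$, each of the last $H+T+1$ layers then has norm at most $e^{\nu'n/2}$. Require $\nu'(H+T+1)\le\gamma\delta/2$. By Cauchy's estimate, the coefficient of $z^k$ in the output has trace norm at most $\sqrt3\,r^ke^{3\gamma\delta n/4}$. Summing over $k>\delta n$ gives
$$\|\mathcal C-\mathcal A_{t_0}\|_\diamond\le\sqrt3\,\gamma^{-1}e^{-\gamma\delta n/4}.$$

*Moving the cut.* A term at cut $t$ is the sum of its extensions at cut $t-1$. A legal extension adds at most one mark and two wires for each entry end. Hence $\mathcal A_t-\mathcal A_{t-1}$ is a sum of distinct terms with sizes in $(\delta n,4\delta n]$. By Eqs. (1) and (B6), its diamond norm is at most $e^{-a\delta n/2}$.

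The difference vanishes once $d-T-t\ge\delta n$, because a configuration with an entry end then has more than $\delta n$ wires. So at most $n$ steps contribute between $t=t_0$ and $t=T$.

At cut $T$ the subcircuit is all of $\mathcal C$. Let $\tilde J$ be the sum of $w_\omega$ over the configurations whose polymers all have size at most $\delta n$. Equation (B6) also bounds $\tilde J-J(\mathcal A_T)$. Altogether, $\|J(\mathcal C)-\tilde J\|_\diamond\le e^{-cn}$.

### 5. Reduction to the terminals

The operator $\tilde J$ is a sum over collections of polymers with disjoint hulls. Sum instead over collections whose hulls have disjoint sets of *terminals*, so that the operators still commute, and insert the factor
$$\prod_{i<j}\big(1-\mathbf 1[h(\omega_i)\cap h(\omega_j)\ne\emptyset]\big).$$
Expand this product as a sum over graphs, and group by connected components. The result has the form (3), with
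$$K_Y=\sum_{k\ge1}\frac1{k!}\sum_{\omega_1,\dots,\omega_k}\varphi(\omega_1,\dots,\omega_k)\,w_{\omega_1}\cdots w_{\omega_k}.$$
Here the terminal sets of the $\omega_i$ partition $Y$. The coefficient $\varphi$ is the sum of $(-1)^{\#\text{edges}}$ over the connected spanning subgraphs of their intersection graph. Penrose's inequality states that $|\varphi|\le\mathsf t$ [19].

When $\varphi\ne0$, the union of the hulls is connected, so $\ell(Y)\le\sum_i|h(\omega_i)|$. Apply Eq. (B1) with weights $\|w_\omega\|e^{a|h(\omega)|}$, which Lemma 7 permits. This gives $\sum_{Y\ni x}\|K_Y\|e^{a\ell(Y)}\le\eta_1\le a/40$.

For a product input, first replace each $w_\omega$ by $\mathrm{Tr}_{\rm in}[(\rho_{\rm in}^T\otimes I)w_\omega]$ and keep only its output terminals. This preserves factorization and tracelessness, and it does not increase norms. The same argument then applies. This proves Lemma 3. $\square$

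## Appendix C: Learning a Dilute Gas

Let $J$ be an $a$-dilute gas. Put $b=a/10$, $\eta=b/4$, $z_0=b/3$ and $M_X=\mathcal D_XJ$. Let $J_A$ be the sum (3) restricted to subsets of $A$. We use two identities:
$$J_A=J_{A\setminus x}+\sum_{x\in Y\subseteq A}K_YJ_{A\setminus Y},\qquad J=\sum_\Gamma\Big(\prod_{Y\in\Gamma}K_Y\Big)J_{\Omega\setminus(X\cup\bigcup\Gamma)}. \tag{C1}$$
In the second, $\Gamma$ runs over collections of disjoint sets that all meet $X$. If nonnegative weights sum to at most $\eta$ over the sets containing any one terminal, then their products sum to at most $(1+\eta)^{|X|}$ over these collections.

We also note that any operator $K$ on $Y$ satisfies
$$\sum_P|K[P]|\,z_0^{|P|}\le(1+3z_0)^{|Y|}\|K\|\le e^{b|Y|}\|K\|. \tag{C2}$$

### 1. Invertibility

For any operator $X$ write $X(z)=\mathcal N_z^{\otimes N}X$. Let $\mathbb E$ be the filled ellipse $|z|+|1-z|\le e^b$. On $\mathbb E$, every operator $K$ on $Y$ has $\|K(z)\|\le e^{b|Y|}\|K\|$.

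**Lemma 8.** For $z\in\mathbb E$, the operator $J(z)$ is invertible and $\|M_X(z)J(z)^{-1}\|\le e^{3\eta|X|}$.

*Proof.* This is Dobrushin's induction for polymer models (see Ref. [19]), with operator weights. Suppress $z$. We claim that $J_A$ is invertible and that $\|J_{A\setminus x}J_A^{-1}\|\le e^{2\eta}$. By Eq. (C1) and induction on $|A|$,
$$\|J_AJ_{A\setminus x}^{-1}-I\|\le\sum_{Y\ni x}\|K_Y\|e^{(b+2\eta)|Y|}\le\eta.$$
The claim follows from $(1-\eta)^{-1}\le e^{2\eta}$. The second identity in Eq. (C1) then gives $\|M_XJ^{-1}\|\le e^{2\eta|X|}(1+\eta)^{|X|}$. $\square$

For $z\in[0,1]$ the operator $J(z)$ is Hermitian and invertible, and $J(0)=I$. Hence $J>0$. Since $\mathcal D_{\rm out}J=I$, the gas is a channel.

### 2. Expanding one marginal in others

**Lemma 9.** Let $X$ be nonempty with $\ell(X)<\infty$, and put $\ell_X(S)=\ell(X\cup S)-\ell(X)$.

(i) We can write $M_X=J+\sum_{S\ne\emptyset}R_S^XM_S$, where $R_S^X$ is Hermitian, acts on $S$, and satisfies $\mathcal D_{\rm out}R^X_S=0$, with
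$$\sum_S\|R_S^X\|e^{3b(|S|+\ell_X(S))}\le e^{2\eta|X|}-1.$$

(ii) For any $B\subseteq\Omega$, we can write $M_{B\cup X}=\sum_Pc_PPM_{B\cup\operatorname{supp}P}$, where $P$ runs over Pauli strings supported outside $B$, with
$$\sum_P|c_P|\,z_0^{|P|}e^{b\ell_X(\operatorname{supp}P)}\le e^{2\eta|X|}.$$

*Proof.* Put $u_Y=\|K_Y\|e^{6b\ell(Y)}$, so that $\sum_{Y\ni x}u_Ye^{\eta|Y|}\le\eta$. For any $B$, split the traceless operator $\mathcal D_BK_Y$ into *atoms*. An atom is an operator $R$ with a declared nonempty support $S\subseteq Y\setminus B$ and a cost.

- For (i), use one atom, with $S=Y\setminus B$ and cost $\|R\|e^{3b|S|+3b\ell(Y)}$. If $Y\subseteq B$, the operator vanishes and there is no atom.
- For (ii), use the Pauli terms $cP$, with $S=\operatorname{supp}P$ and cost $|c|z_0^{|P|}e^{b\ell(Y)}$.

In both cases the total cost is at most $u_Y$. For (ii) this follows from Eq. (C2). The cost of a product of atoms is the product of their costs.

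Define $M(B,Z)=\mathcal D_BJ_{\Omega\setminus Z}$. For $x\in Z$, the first identity in Eq. (C1) gives
$$M(B,Z)=M(B,Z\setminus x)-\sum_{Y:\,Y\cap Z=\{x\}}\ \sum_{\text{atoms }(R,S)}R\,M(B\cup S,Z\cup Y).$$
We have used that $J_{\Omega\setminus(Z\cup Y)}$ acts trivially on $S$. Each step either enlarges $B$, or keeps $B$ and shrinks $Z$, so the iteration terminates. It expresses $M(B,Z)$ as a sum of terms $\pm R_1\cdots R_kM_{B\cup S_1\cup\dots\cup S_k}$, with disjoint $S_i$ outside $B$. By induction their total cost is at most $e^{\eta|Z|}$, since
$$e^{\eta(|Z|-1)}\Big(1+\sum_{Y\ni x}u_Ye^{\eta|Y|}\Big)\le e^{\eta|Z|}.$$

Now apply $\mathcal D_{B\cup X}$ to the second identity in Eq. (C1), and split each $\mathcal D_{B\cup X}K_Y$ into atoms. If their supports have union $S$, the remaining factor is $M(B\cup S,X\cup\bigcup\Gamma)$. Expand it as above. The total cost is at most $e^{\eta|X|}(1+\eta)^{|X|}\le e^{2\eta|X|}$. The only term without atoms is $M_B$, which has cost one.

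Every set $Y_i$ used meets $X$ or an earlier set, so $\ell_X(\bigcup_iS_i)\le\sum_i\ell(Y_i)$. Collecting terms proves (ii), and proves (i) with $B=\emptyset$. $\square$

### 3. Proof of Lemma 4

Let $\chi(Y)=e^{3b\ell(Y)}(e^{3b|Y|}-1)$. By Lemma 9(i), convexity, and $2\eta/(3b)=1/6$,
$$\sum_S\|R_S^X\|\chi(S)\le e^{3b\ell(X)}(e^{2\eta|X|}-1)\le\chi(X)/6.$$
Iteration therefore gives a nonnegative solution of
$$\lambda_S=\mathbf 1[|S|=1]+\sum_X\lambda_X\|R_S^X\|$$
with $\sum_S\lambda_S\chi(S)\le\frac65Ne^{3b}(e^{3b}-1)$. It follows that $\sum_S\lambda_Se^{3b\ell(S)}\le\frac65e^{3b}N\le2N$.

Set $W_S=-\sum_X\lambda_XR_S^X$. This family is admissible, and
$$E=\sum_X\lambda_X(M_X-J)+\sum_SW_SM_S=0.\qquad\square$$

### 4. Proof of Lemma 5

Expand each $\lambda_YI+W_Y$ in Pauli strings $P$, and apply Lemma 9(ii) with $X=Y$ and $B=\operatorname{supp}P$. With Eqs. (4) and (C2), this gives
$$E=\sum_QF_Q\,Q\,M_{\operatorname{supp}Q},\qquad\sum_{Q\ne I}|F_Q|z_0^{|Q|}e^{b\ell(Q)}\le\sum_Y2\lambda_Ye^{(2b+2\eta)\ell(Y)}\le4N. \tag{C3}$$

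Write $P\preceq Q$ if $P$ is a restriction of $Q$, and write $Q\setminus P$ for the complementary restriction. Comparing coefficients gives
$$E[Q]=\sum_{P\preceq Q}F_P\,J[Q\setminus P].$$
In particular $F_I=E[I]=0$. On the restrictions of a fixed $Q$, this relation is a subset convolution.

To invert it, use Lemma 9(ii) with $X=\operatorname{supp}Q$ and $B=\Omega\setminus X$. Its left side is $M_\Omega=I$, so the coefficients $c_P$ form the convolution inverse of $J[\cdot]$ on these restrictions. Thus $F_Q=\sum_{P\preceq Q}c_PE[Q\setminus P]$, and
$$|F_Q|z_0^{|Q|}\le e^{2\eta L}\xi\qquad\text{whenever }\ell(Q)\le L. \tag{C4}$$

Consider the analytic function $G(z)=E(z)J(z)^{-1}$. The disc $|z|\le z_0/2$ lies inside $\mathbb E$. On this disc, Lemma 8 and Eqs. (C3) and (C4) give
$$\|G(z)\|\le\sum_Q|F_Q|z_0^{|Q|}\le N2^{O(L)}\xi+4Ne^{-bL}=:\varepsilon_1.$$
On all of $\mathbb E$, Eq. (5) and Lemma 8 give
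$$\|G(z)\|\le\sum_Y\lambda_Y\big(2e^{(b+3\eta)|Y|}+1\big)\le6N.$$

We continue to $z=1$, in the spirit of Barvinok's interpolation method [22]. The function $\log\|G\|$ is subharmonic. The two-constants theorem [21] gives $\|G(1)\|\le\varepsilon_1^\theta(6N)^{1-\theta}$. Here $\theta>0$ is the harmonic measure of the circle, seen from $1$, in the region between the circle and the ellipse.

Finally, $J^{-1/2}EJ^{-1/2}$ is Hermitian and similar to $G(1)$. Hence $\pm E\le\|G(1)\|J$, and Eq. (1) completes the proof. $\square$

### 5. Sample complexity and runtime: Theorems 1 and 2

Let $J$ be the gas of Lemma 3, and suppose its coefficients with $\ell(Q)\le L$ are known to error $\xi$. Writing $Q_Y$ for the restriction of $Q$ to $Y$, we have
$$E[Q]=\sum_Y\Big((\lambda_YI+W_Y)[Q_Y]\;J[Q_{\Omega\setminus Y}]-\lambda_YJ[Q]\Big).$$
Only restrictions of $Q$ appear. For any admissible family, the estimates therefore give $E[Q]$ to error $4N\xi$.

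Put $L'=\lceil\ln(1/\xi)/(3b)\rceil$. Deleting the sets with $\ell(Y)>L'$ from the family of Lemma 4 changes each $E[Q]$ by at most $4N\xi$. So the program in Algorithm 1 has optimum at most $8N\xi$. Its feasible set has an explicit interior point, with $W=0$, singleton rates $1.1$ and all other rates small. Standard algorithms then find an admissible family of value at most $9N\xi$. Its true residual coefficients are at most $13N\xi$.

Let $\mathcal L$ be the generator of its replacement process, so that $\mathcal LJ=E$. One replacement feeds maximally mixed states to some inputs, discards some outputs, and tensors with a channel. It does not increase the diamond norm, so $\|e^{\tau\mathcal L}J-J\|_\diamond\le\tau\|E\|_\diamond$.

Once every terminal has been overwritten, the result does not depend on the initial channel. The singleton rates are at least one, so this has happened by time $\tau$ except with probability $Ne^{-\tau}$. Hence
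$$\|e^{\tau\mathcal L}I-J\|_\diamond\le\tau\|E\|_\diamond+2Ne^{-\tau}.$$
Take $\tau=\ln(8N/\epsilon)$. By Lemma 5, we can choose $L=O(\log(n/\epsilon))$, and then $\xi=(\epsilon/n)^{O(1)}\le\epsilon/2$, so that the right side is at most $\epsilon/2$.

Suppose $n\ge n_0$ and $e^{-cn}\le\xi/2$. Estimating the device's coefficients to error $\xi/2$ then supplies the required data. The number of experiments and the size of the program are polynomial. Only $O(\log(n/\epsilon))$ layers at each end of the layout are read.

To implement the output, sample the replacements and assign each terminal to the last set that covered it. Then apply the corresponding marginal channels, each on at most $L'$ terminals. The expected number of replacements is at most $2N\tau$. Capping this number and compiling the small channels to total error $\epsilon/4$ gives a circuit of polynomial size. The overall error is at most $\epsilon$.

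If instead $n<n_0$ or $e^{-cn}>\xi/2$, then $2^n\le\mathrm{poly}(n/\epsilon)$. In this case estimate all Pauli coefficients, project onto the set of channels, and compile the result directly. This proves Theorems 1 and 2. $\square$

For an unknown layout, replace $\ell(Y)$ by $|Y|$. The gas remains dilute, and only the counting changes, from $N2^{O(L)}$ to $N^{O(L)}$. Then $\xi=N^{-O(L)}$ and $L'=O(L\log N)$. The cost is $N^{O(L')}$, as stated in Section V A.

## Appendix D: Learning a Shallow Process

We prove Lemma 6, again assuming that $n$ is large. Implied constants depend on $\gamma$ and $d_0$ but not on $\nu$, so $\nu_0$ can be chosen after them. We take $\nu=\nu_0$ and estimate Pauli coefficients to error $\xi\le\nu$.

### 1. Gates that close a cycle

Call a gate a *defect* if the pasts of its two input wires intersect. Let $R$ consist of all defects and their ancestors.

Each defect is the unique latest vertex of some cycle through its ancestors. Cycles with distinct latest vertices are linearly independent. If a component of $R$ had at least four defects, it would contain a connected subgraph with at most $4\cdot2^{d_0}$ gates and cycle rank at least four. Sparsity excludes this for large $n$. The gates of $R$ therefore form a tensor product of channels on $O(1)$ qubits each.

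### 2. Removing the other gates

Call $\mathcal N_r^{\otimes2}\circ\mathcal U$ *ideal* if $\mathcal U$ is unitary. An ideal gate has a bounded inverse, and its Choi operator is at least $\gamma^2I$. For small $\nu$, any Hermiticity- and trace-preserving map within $O(\nu)$ of it is therefore a channel with bounded inverse.

We process the gates outside $R$ from the last layer to the first, maintaining the following invariant.

*There are channels $\mathcal G'_g$ on the same layout whose composition is exactly $\mathcal C$. Each is within $O(\nu)$ of an ideal gate, with unitary $U'_g$. The learner knows every processed $\mathcal G'_g$ to error $O(\xi)$.*

Let $g\notin R$ lie in the current layer. Its descendants are outside $R$ and have been processed. Let $\mathcal B$ be their composition. For an operator $X$ on the outputs of $g$, put
$$\Xi(X):=\mathcal C^\dagger\big((\mathcal B^\dagger)^{-1}X\big)=(\Phi_1\otimes\Phi_2)\,\mathcal G_g'^\dagger(X). \tag{D1}$$
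Here $\Phi_i$ evolves the $i$th input wire of $g$ back to a set $L_i$ of input terminals. The sets $L_1$ and $L_2$ are disjoint because $g$ is not a defect. All these maps involve $O(1)$ qubits. So $O(1)$ Pauli coefficients of constant weight determine $\Xi$ to error $O(\xi)$.

In the first layer $\Xi=\mathcal G_g'^\dagger$, and we are done. Otherwise $\Phi_i=\Phi_i^0+O(\nu)$, where $\Phi_i^0$ is the evolution through the ideal gates. This map is unital, preserves tracelessness, and has least singular value $\Omega(1)$.

*An approximate factorization.* For a two-qubit unitary $V$ with channel $\mathcal V$, define
$$\Xi_V=\Xi\circ(\mathcal N_r^{-1})^{\otimes2}\circ\mathcal V=(\Phi_1\otimes\Phi_2)\circ(\mathcal W+O(\nu)),$$
where $\mathcal W$ is conjugation by $W=U_g'^\dagger V$. From a $\nu$-net of unitaries, choose the $V$ that minimizes the estimate of
$$\max_\sigma\|(\mathrm{id}-\mathcal D_{L_2})\,\Xi_V(\sigma\otimes I)\|,$$
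where $\sigma$ runs over the single-qubit Pauli matrices. A net point near $U'_g$ gives the value $O(\nu)$. The properties of $\Phi_i^0$ then imply that the chosen $V$ satisfies $\|(\mathrm{id}-\mathcal D_2)\mathcal W(\sigma\otimes I)\|=O(\nu)$.

Take the operator Schmidt decomposition $W=\sum_i\sqrt{p_i}A_i\otimes B_i$ with respect to the normalized Frobenius norm. The identity $\sum_\sigma\sigma X\sigma=2\mathrm{Tr}(X)I$ gives
$$\sum_ip_i^2=\frac14\sum_\sigma\|\mathcal D_2\mathcal W(\sigma\otimes I)\|_F^2\ge1-O(\nu^2).$$
Hence $W$ is within $O(\nu)$ of a product operator. Taking polar decompositions, $W=u_1\otimes u_2+O(\nu)$ with unitary $u_i$.

*An exact factorization.* Define
$$\Phi_1'(X)=\mathcal D_{L_2}\Xi_V(X\otimes I),\qquad\Phi_2'(X)=\mathcal D_{L_1}\Xi_V(I\otimes X).$$
By Eq. (D1), $\Phi_i'=\Phi_i\circ h_i$ holds exactly for a unital, Hermiticity-preserving single-qubit map $h_i$. This map is within $O(\nu)$ of conjugation by $u_i$.

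Replace $\mathcal G_g'^\dagger$ by $(h_1\otimes h_2)^{-1}\mathcal G_g'^\dagger$, and absorb each $h_i$ into the adjoint of the preceding gate on its wire. The composition is unchanged. The altered gates remain within $O(\nu)$ of ideal gates, since $\mathcal N_r$ commutes with single-qubit unitaries.

The new gate is the unique solution of
$$(\Phi_1'\otimes\Phi_2')\,\mathcal G_g'^\dagger=\Xi.$$
This linear system is well conditioned, and its coefficients are known to error $O(\xi)$. The learner thus obtains $\mathcal G'_g$ to error $O(\xi)$.

Because each $h_i$ is unital, the change does not affect Eq. (D1) for the other gates in the same layer. The implied constants grow from layer to layer, but there are fewer than $d_0$ layers. The invariant is maintained.

### 3. The output

Finally, let $\mathcal B$ be the composition of all gates outside $R$. The formula $\mathcal C^\dagger(\mathcal B^\dagger)^{-1}$ gives the channel of each component of $R$ to error $O(\xi)$. Only $O(1)$ gates enter each computation, because the inverse adjoint gates are unital.

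Project each estimated gate and component onto the set of channels. Their composition is within $O(n\xi)$ of $\mathcal C$ in diamond norm, by the triangle inequality. Taking $\xi=\Theta(\epsilon/n)$ proves Lemma 6. $\square$

## Appendix E: Classical Simulation

To prove Corollary 1, we compute the data for Algorithm 1 from the expansion at cut $T$. The operator of each polymer is traceless. So a configuration contributes to $\tilde J[Q]$ only if each of its polymers meets $\operatorname{supp}Q$. By Lemma 7, those with $|h(\omega)|>L''$ contribute at most $e^{\eta_1|Q|-2aL''}$ in total. This is below $\xi$ for some $L''=O(\log(n/\epsilon))$.

Every component of the hull of a remaining configuration meets $\operatorname{supp}Q$. There are therefore $2^{O(L+L'')}$ such configurations. Each is a contraction of $O(L'')$ tensors of constant size, so all of them can be evaluated in polynomial time.

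Run Algorithm 1 on these values and sample its replacement process. The result is a tensor product of channels on $O(\log(n/\epsilon))$ terminals each. On a product input with single-qubit measurements, the factors can be simulated separately in polynomial time. In the exceptional case $2^n\le\mathrm{poly}(n/\epsilon)$ of Appendix C, simulate the density matrix directly. $\square$
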